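\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\soft}{\mathrm{soft}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cin}{Cin}

\title{Rank and entropy of Sinkhorn attention at initialization:\\ an exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic (Sinkhorn) attention is reported to resist both rank collapse and entropy collapse better than softmax. The existing rank analysis linearizes at zero logits and does not separate the two. We solve Sinkhorn attention with Gaussian query--key weights in the limit of many tokens $n$, for logits of standard deviation $\sqrt{2\log n}/T$. For $T\ge1$ it agrees asymptotically with softmax. For $T<1$ the distribution of its entries is determined by one scalar convolution equation, which takes over the role of the Poisson--Dirichlet law of the random energy model. Sinkhorn then has strictly larger entropy than softmax at every $T<1$. As $T\to0$ its entropy is of order $\sqrt T$ rather than $T$, with an explicit constant. In a multi-head network with skip connections and normalization, we find the exact exponential rate of rank decay along attention paths. Sinkhorn paths keep half of their $n$ directions up to depth $\Theta(T^{-1/2})$, whereas softmax paths of depth $t$ keep an expected fraction of at most $8/\sqrt t$ at every $T<1$.
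\end{abstract}

\section{Introduction}

Signal propagation in Transformers \citep{vaswani} can fail in two ways. In rank collapse, repeated averaging erases the differences between tokens \citep{dong}. In entropy collapse, each query attends to very few keys and training becomes unstable \citep{zhai}. For softmax attention at initialization, \citet{gg} describe both failures through the random energy model of \citet{derrida}. The relevant size of the logits is $\sqrt{\log n}$, where $n$ is the number of tokens. Below a critical size each row is spread out, and above it each row condenses on a few keys.

\citet{sander} replace softmax by Sinkhorn's algorithm \citep{sinkhorn}, which normalizes columns as well as rows. This is believed to help with both failures. \citet{born} relate doubly stochastic attention to higher entropy. \citet{lfg} find experimentally that, in networks with skip connections, products of Sinkhorn attention matrices lose rank more slowly than products of softmax matrices. Their theoretical bound assumes small logits and gives the same doubly exponential decay as \citet{dong} obtain for softmax. It therefore leaves open whether, when and by how much Sinkhorn is better.

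Large logits are harder to analyze for Sinkhorn than for softmax. A softmax matrix is computed row by row, while each entry of a Sinkhorn matrix depends on all the logits through $2n$ nonlinear equations. Results on the scaling of random matrices \citep{landa,dlp} concern the regime in which the solution of these equations concentrates. With large logits the matrix to be scaled is heavy-tailed, and concentration fails. The spectral theories of random attention \citep{nait,hck} and of heavy-tailed Markov matrices \citep{bccp} use row normalization only. The random assignment problem at positive temperature \citep{talagrand,shkrob} concerns a different object, the Gibbs measure on permutations. We know of no earlier limit law for Sinkhorn matrices in the condensed regime.

This paper makes three contributions.
\begin{enumerate}
\item We locate the condensation threshold of Sinkhorn attention and determine the limiting distribution of its entries at every temperature below it (Theorem~\ref{thm:law}).
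\item We prove that Sinkhorn has more entropy than softmax throughout the condensed phase, and that it approaches hard attention with a different exponent (Theorem~\ref{thm:entropy}).
\item We compute the rate of rank decay along the attention paths of a deep network. The depth to which Sinkhorn preserves rank exceeds that of softmax by an unbounded factor (Theorem~\ref{thm:depth}).
\end{enumerate}

\section{Preliminaries}

Let $X\in\R^{n\times d}$ have rows of unit length, and let $C=XX^\top$. We call $X$ \emph{well conditioned} if $\kappa^{-1}I\preceq C\preceq\kappa I$ for some $\kappa$ independent of $n$. Orthonormal tokens are an example. So are independent uniform tokens with $d\ge2n$, with high probability. The logits are
\[
A=\beta\,XGX^\top,\qquad G\in\R^{d\times d}\text{ with independent }\mathcal N(0,1)\text{ entries}.
\]
Here $\beta G$ stands for $W_QW_K^\top/\sqrt{d_{qk}}$; it is the limit in law of this matrix under Gaussian initialization as $d_{qk}\to\infty$. We assume that $\beta=\beta_n$ is bounded away from zero and that the \emph{temperature}
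\[
T=\lim_{n\to\infty}\frac{\sqrt{2\log n}}{\beta_n}\in(0,\infty]
\]
exists. Let $S=\mathrm{softmax}(A)$, taken row-wise. Let $P=\mathrm{Sinkhorn}(A)$ be the unique doubly stochastic matrix of the form $(u_ie^{A_{ij}}v_j)$ with $u,v>0$.

The network has $H$ heads, skip connections, and a normalization $\mathsf N$ that rescales each token to unit length:
\begin{equation}\label{eq:net}
X_\ell=\mathsf N\Big(\sqrt{1-\gamma}\,X_{\ell-1}+\sqrt{\gamma/H}\sum_{h=1}^HP^\ell_hX_{\ell-1}W^\ell_h\Big),\qquad 0<\gamma<1 .
\end{equation}
The matrix $P_h^\ell$ is the Sinkhorn or the softmax normalization of $\beta X_{\ell-1}G_h^\ell X_{\ell-1}^\top$. The matrices $W_h^\ell$ have $\mathcal N(0,1/d)$ entries, and all weights are independent. As in \citet{dong} and \citet{lfg}, a \emph{path} of depth $t$ is a choice of layers $\ell_1<\dots<\ell_t$ and of one head in each. Its product is
\[
M_t=P^{\ell_t}_{h_t}\cdots P^{\ell_1}_{h_1}.
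\]
The factors are dependent, because each is computed from the output of earlier layers.

We measure rank by the number of directions that survive:
\[
\rk(M)=\#\{k:\sigma_k(M)\ge1/2\},
\]
where the $\sigma_k$ are the singular values. If $M$ is doubly stochastic, then $\|M\|_2=1$, so $\|M\|_F^2$ is its stable rank, and its residual $M-\frac1n\one\one^\top$ has squared Frobenius norm $\|M\|_F^2-1$. We write $|M|_1=\sum_{ij}|M_{ij}|$. Limits of random quantities are in probability as $n\to\infty$, with $T,H,\gamma$ and the path fixed.

The softmax benchmark is classical. For $T<1$, a row of $S$ with independent logits converges to the Poisson--Dirichlet law $\mathrm{PD}(T,0)$ \citep{ruelle,py}. Under this law, the mean number of entries above $p$ is
\[
N_\soft(p)=c_T\,p^{-T}(1-p)^T,\qquad c_T=\frac{\sin\pi T}{\pi T}.
\]
The mean sum of squares is $1-T$, and the mean Shannon entropy $\Ent_\soft(T)$ is asymptotic to $\pi^2T/6$ as $T\to0$. We ask what replaces these formulas for Sinkhorn, and what the answer implies for $\rk(M_t)$.

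\section{Main theoretical results}

We begin with one attention matrix. Complete proofs are in the appendices.

\begin{theorem}[Single-head, single-layer]\label{thm:law}
Let $X$ be well conditioned.

\emph{(i)} If $T\ge1$, then $|P-S|_1/n\to0$ and $\|P\|_F^2/n\to0$.

\emph{(ii)} If $T<1$, there is a unique continuous nondecreasing function $R:[0,1]\to[0,\infty)$ such that
\begin{equation}\label{eq:R}
\boxed{\ \int_0^xq^{-T}R(1-q)\,R(x-q)\,dq=x\qquad(0\le x\le1).\ }
\end{equation}
For every $p\in(0,1)$,
\[
\boxed{\ \frac1n\#\{(i,j):P_{ij}>p\}\longrightarrow N(p):=p^{-T}R(1-p)^2.\ }
\]
Moreover, if $\phi$ is Lipschitz with $\phi(0)=0$, or if $\phi(p)=-p\log p$, then
\begin{equation}\label{eq:stat}
\frac1n\sum_{i,j}\phi(P_{ij})\longrightarrow\int_0^1\phi'(p)N(p)\,dp .
\end{equation}
\end{theorem}

Write $Y(T)$ for the limit \eqref{eq:stat} with $\phi(p)=p^2$, and $\Ent(T)$ for the limit with $\phi(p)=-p\log p$. Put $\Cin(z)=\int_0^z(1-\cos s)\,ds/s$.

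\begin{theorem}[Entropy and the square-root law]\label{thm:entropy}
For every $T\in(0,1)$ we have $\Ent(T)>\Ent_\soft(T)$ and $0<Y(T)<1-T$. As $T\to0$,
\[
\boxed{\ 1-Y(T)\sim c_1\sqrt T,\qquad \Ent(T)\sim c_2\sqrt T,\ }
\]
where
\[
c_1=\frac{2\sqrt2}{\pi^2}\sum_{k\ge1}\frac{\Cin(2\pi k)^{1/2}}{k^2}\approx0.81,\qquad
c_2=\frac{\sqrt2}{\pi^2}\sum_{k\ge1}\frac{\Cin(2\pi k)^{3/2}}{k^2}\approx1.27 .
\]
\end{theorem}

The number $Y=Y(T)$ is also the rate of rank decay with depth.

\begin{theorem}[Multi-head, multi-layer, with skip connections]\label{thm:depth}
Consider the network \eqref{eq:net} with $X_0$ well conditioned, $d/n\to\infty$ and $T<1$. Fix a path of depth $t$.

\emph{(i)} With Sinkhorn normalization,
\[
\boxed{\ \frac{\|M_t\|_F^2}{n}\to Y^t,\qquad 1-\tfrac43(1-Y^t)-o(1)\le\frac{\rk(M_t)}n\le4Y^t+o(1).\ }
\]
If $X_0$ has orthonormal rows, the tokens also satisfy $\rk(X_\ell)/n\ge1-\frac43\gamma\ell(1-Y)-o(1)$ for each fixed $\ell$.

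\emph{(ii)} With softmax normalization, $\|M_t\|_F^2/n\to(1-T)^t$, and
\[
\boxed{\ \limsup_{n\to\infty}\frac{\E\rk(M_t)}n\le\min_{1\le s\le t}\Big(\frac2{s+2}+4Ts(1-T)^{t-s}\Big)\le\frac8{\sqrt t}.\ }
\]
\end{theorem}

By Theorems~\ref{thm:entropy} and~\ref{thm:depth}, the depth at which a Sinkhorn path has lost half of its directions is $\Theta(T^{-1/2})$. For softmax this depth is bounded by an absolute constant. At low temperature, Sinkhorn thus improves on softmax by a factor of order $T^{-1/2}$ in this depth and, at the same time, in entropy.

The choice of rank measure matters. Since $Y<1-T$, softmax retains \emph{more} Frobenius norm than Sinkhorn. At low temperature it piles this norm into a few directions, because queries that select the same key stay merged afterwards.

A component shared by all tokens makes the gap extreme within a single layer.

\begin{proposition}[Correlated tokens]\label{prop:mean}
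Let $X$ be well conditioned and $T<1$. Replace $X$ by $X+\one m^\top$, where $Xm=0$ and $\|m\|_2>0$ is fixed. Then $\rk(P)/n\ge1-\frac43(1-Y)-o(1)$, whereas $\rk(S)/n\to0$.
\end{proposition}

The limit law also holds when the head dimension is much smaller than the sequence length.

\begin{proposition}[Small head dimension]\label{prop:low}
Let $A_{ij}=\beta\langle q_i,k_j\rangle$, with independent queries $q_i\sim\mathcal N(0,I_{d_{qk}})$ and deterministic unit keys satisfying $\max_{j\ne l}|\langle k_j,k_l\rangle|=o(1/\log n)$. If $T<1$, then \eqref{eq:stat} holds for all Lipschitz $\phi$ with $\phi(0)=0$.
\end{proposition}

Independent uniform keys satisfy this hypothesis with high probability when $d_{qk}/\log^3n\to\infty$.

\subsection{Proof Sketch}

\paragraph{From the matrix to a tree.}
For $T<1$, the large entries of $(e^{A_{ij}})$ form a bipartite graph that looks locally like the Poisson weighted infinite tree \citep{aldous,as}. Sinkhorn scaling is not a local operation. We show, however, that any diagonal scaling whose row and column sums are close to one on average is close to $P$. It is therefore enough to construct an approximate scaling by a local rule.

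\paragraph{Closing the recursion.}
On the tree, let $f_v(p)$ be the scaling factor that a vertex $v$ needs when the edge to its parent carries mass $p$. These random functions satisfy a cavity recursion. If $v$ uses the factor $s^{1/T}$, the mass absorbed by its children has the law of a subordinator at time $s$. The L\'evy tail of this subordinator is $q^{-T}R(1-q)$, where $R(x)=\E f_v(1-x)^T$. It follows that $R$ is also its renewal function, and the renewal identity is \eqref{eq:R}. In this way a recursion for the law of a random function reduces to a scalar equation.

To make the recursion well posed we leave a little mass unused and compare even and odd iterates. These devices come from the study of matchings \citep{wastlund,salez}. We choose the unused mass so that it becomes the drift of the subordinator.

\paragraph{The square root.}
At $T=0$, equation \eqref{eq:R} is solved by $R=1$. Its linearization vanishes on all perturbations that are antisymmetric about $1/2$, so the first correction has order $\sqrt T$ and solves a quadratic equation. After folding the interval into a circle, this equation says that the correction is a convolution square root of the binary entropy function, up to an additive constant. Fourier series then give $c_1$ and $c_2$.

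\section{Limitations}

\begin{enumerate}
\item \textbf{Model.} The results concern random weights and exact Sinkhorn normalization. The network has no feed-forward layers, and its width exceeds the sequence length. \citet{lfg} measure the second singular value in trained networks, whereas we count singular values at initialization.
\item \textbf{Asymptotics.} We let $n\to\infty$ at fixed depth and temperature, and we prove no rate. Gaussian extremes converge slowly, so corrections at practical lengths may be large. We report no experiments.
\end{enumerate}

\section{Conclusion}

At initialization, Sinkhorn and softmax attention condense at the same temperature and agree to leading order above it. Below it, the column constraint replaces the Poisson--Dirichlet statistics by those of \eqref{eq:R}. For sharp attention this yields both more entropy and a longer depth range of preserved rank. It remains to understand depths that grow with $n$, and how much of this picture survives training.

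\appendix

\section{The Gaussian kernel and its local structure}

All statements below hold for arbitrary deterministic sequences of inputs satisfying their hypotheses. They therefore hold uniformly over such inputs, and can be applied conditionally on earlier layers. We write w.h.p.\ for ``with probability tending to one''.

The entries of $g=XGX^\top$ are standard Gaussians with $\E g_{ij}g_{kl}=C_{ik}C_{jl}$. Their covariance matrix has norm $\rho:=\|C\|_2^2\ge1$. We use two published inequalities. By \citet[Theorem 1(i)]{cdp}, for any set $\mathcal E$ of entries and any measurable $f\ge0$,
\begin{equation}\label{eq:cdp}
\E\prod_{e\in\mathcal E}f(g_e)\le\big(\E f(g_{11})^\rho\big)^{|\mathcal E|/\rho}.
\end{equation}
If the correlations between distinct entries satisfy $|r_{ee'}|\le1-c$, the normal comparison lemma \citep[Theorem 4.2.1]{llr} gives
\begin{equation}\label{eq:berman}
\Big|\Prob\big(\max_{e\in\mathcal E}g_e\le z\big)-\Prob(g_{11}\le z)^{|\mathcal E|}\Big|\le O_c(1)\sum_{e\ne e'\in\mathcal E}|r_{ee'}|\,e^{-z^2/(1+|r_{ee'}|)}.
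\end{equation}

Define $b\sim\sqrt{2\log n}$ by $n\Prob(g_{11}>b)=1$, and put $K_{ij}=e^{\beta(g_{ij}-a)}$. For $T<1$ we take $a=b$. For $T\ge1$ we choose $a$ so that $n\E\min(K_{11},1)=1$. Neither $P$ nor $S$ depends on $a$. Let $Z_i=\sum_jK_{ij}$, and
\[
\lambda_n(x)=n\Prob(K_{11}>x),\qquad\psi_n(\theta)=n\E(1-e^{-\theta K_{11}})=\int_0^\infty\theta e^{-\theta x}\lambda_n(x)\,dx\ge\tfrac12\lambda_n(1/\theta).
\]

\begin{lemma}\label{lem:tail}
If $T<1$, then $\lambda_n(x)\to x^{-T}$ locally uniformly, together with the first derivative. There are $T_n\to T$ such that, for large $n$,
\[
\min(x^{-T/3},n/2)\le\lambda_n(x)\le x^{-T_n}\qquad(0<x\le1).
\]
If $T\ge1$, then $\lambda_n(x)\to0$ for all $x>0$, and $\psi_n(\theta)\to\theta$. In both cases each row or column sum of $K$ is tight, and $\liminf_n\psi_n(\theta)\to\infty$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
For $T<1$ the convergence follows from Mills' ratio and $b/\beta\to T$. The function $s\mapsto\log\lambda_n(e^{-s})$ is increasing and concave. It vanishes at $0$, has slope $T_n\to T$ there, and equals $\log(n/2)$ at $s=\beta b\sim(2/T)\log n$. Its tangent and its chord give the two bounds.

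For $T\ge1$ we have $\int_0^1\lambda_n=1$, so $a\ge b$. The Gaussian hazard rate at $z$ is at least $z$. Hence $\liminf\lambda_n(y)/\lambda_n(x)\ge x/y$ for fixed $y<x\le1$. By Fatou's lemma, $\lambda_n(x)^{-1}\int_0^x\lambda_n\to\infty$, so $\lambda_n(x)\to0$. Thus $\lambda_n(x)dx$ on $[0,1]$ converges to the unit mass at $0$, and $\psi_n(\theta)\to\theta$.

Finally, a row or column contains an entry above $x$ with probability at most $\lambda_n(x)$, and its sum truncated at $x$ has mean $\int_0^x\lambda_n$. This gives tightness.
\end{proof}

For the rest of this appendix let $T<1$. In the \emph{Poisson tree}, each vertex has infinitely many children. The weights $\xi$ of the edges to them form a Poisson process of intensity $T\xi^{-1-T}d\xi$, independently for different vertices. Their sum is almost surely finite. We view $K$ as a weighted bipartite graph on rows and columns, and let $K^\tau$ keep only the entries above $\tau$.

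\begin{lemma}\label{lem:local}
Suppose that $C\succeq cI$ for a fixed $c>0$, and that $\rho=n^{o(1)}$. Fix $\tau>0$ and $r\ge1$. Take a fixed number of distinct roots, either all rows or all columns. Up to $o(1)$ in total variation, their weighted depth-$r$ neighborhoods in $K^\tau$ are independent Poisson trees, restricted to depth $r$ and weights above $\tau$, whose non-root vertices carry independent uniform labels in $[n]$.
\end{lemma}

\begin{proof}
Let $\eta=(\log n)^{-2}$. Link two rows, or two columns, $i\ne k$ if $|C_{ik}|>\eta$. Since $\sum_kC_{ik}^2\le\|C\|_2$, the link graph has degrees $n^{o(1)}$. Distinct entries of $g$ have correlations $|r_{ee'}|\le1-c$, and $\sum_{e'}r_{ee'}^2\le\rho$ for each $e$.

Fix a forest of depth at most $r$ on the given roots, with $k$ edges and with $m$ vertices of depth less than $r$. Let its weights range over a compact subset of $(\tau,\infty)$, with siblings ordered by weight. Call a labelling good if each non-root vertex is at link distance at least $3$ from every other forest vertex on its side. A fraction $1-o(1)$ of the labellings is good.

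For a good labelling, each entry of $g$ has absolute correlation above $\eta$ with at most one forest edge. Indeed, for two such edges the row endpoints would be equal or both roots, and likewise the column endpoints. All roots are on one side, so the two edges would join one vertex to two roots, which is impossible. In particular, the forest edges have pairwise correlations at most $\eta$ in absolute value. Since $\eta b^2\to0$, their weights have joint density $(1+o(1))\,n^{-k}\prod_eT\xi_e^{-1-T}$.

Condition on these weights. The forest is the true neighborhood exactly when the $mn-O(1)$ other entries at its $m$ inner vertices are at most $\tau$. Among these entries, $n^{o(1)}$ have absolute correlation above $\eta$ with a forest edge. The corresponding Gaussians have conditional mean at most $(1-c+o(1))b$ and variance at most one. Each of these entries therefore exceeds $\tau$ with probability at most $n^{-c^2+o(1)}$, and they can be ignored.

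For the remaining entries, Gaussian regression couples the conditioned and unconditioned values of $g$ to within $O(\eta b)=o(1/b)$, simultaneously and w.h.p. Apply \eqref{eq:berman} to the unconditioned values, at $z=b+\beta^{-1}\log\tau+o(1/b)$. Pairs with $|r_{ee'}|>\eta$ contribute at most $n^{1-2/(2-c)+o(1)}$. By Cauchy--Schwarz, the other pairs contribute at most $n^{3/2-2+o(1)}$. The required conditional probability thus tends to $e^{-m\tau^{-T}}$.

The labelled weighted forest therefore has $1+o(1)$ times its density in the Poisson model. Finitely many shapes and compact sets of weights cover probability arbitrarily close to one in that model, which proves the lemma.
\end{proof}

Call a random matrix $U$ \emph{local} if, for some $\tau$ and $r$, row $i$ is nonnegative, has sum at most one, is supported on the edges of $K^\tau$ at $i$, and is computed by a fixed rule from the unlabelled weighted depth-$r$ neighborhood of $i$. On the Poisson tree, the same rule assigns numbers $p_w$ to the children $w$ of the root.

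\begin{lemma}\label{lem:avg}
Under the hypotheses of Lemma~\ref{lem:local}, let $U,U'$ be local, with tree values $p_w,p'_w$.

\emph{(a)} If $\phi$ is Lipschitz and $\phi(0)=0$, then $\frac1n\sum_{ij}\phi(U_{ij})\to\E\sum_w\phi(p_w)$.

\emph{(b)} Let $B$ be deterministic, with entries in $[0,1]$ and average entry $o(1)$. Then $UBU'^\top$ has entries in $[0,1]$ and average entry $o(1)$, and
\[
\tfrac1n\tr(UBU'^\top)=\Big(\E\sum_wp_wp'_w\Big)\tfrac1n\tr B+o(1).
\]
\end{lemma}

\begin{proof}
The sum in (a) and the trace in (b) are averages over rows of bounded functions of the labelled neighborhood. Lemma~\ref{lem:local} with one root gives their means, and with two roots shows that their variances vanish. In (b), one uniform label used twice averages $B$ to $\frac1n\tr B$, while two independent labels average it to $o(1)$. The latter fact also shows that each off-diagonal entry of $UBU'^\top$ has mean $o(1)$.
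\end{proof}

\section{Stability of the Sinkhorn operator}

In this appendix $X$ is well conditioned and $T$ is arbitrary. A \emph{scaling} is a matrix $Q=(u_iK_{ij}v_j)$ with $u,v>0$. Its error is $\err(Q)=|Q\one-\one|_1+|Q^\top\one-\one|_1$.

\begin{lemma}\label{lem:tight}
\emph{(a)} W.h.p., every scaling with $|Q|_1\le2n$ satisfies
\[
\#\{i:u_i\ge x\}\cdot\#\{j:v_j\ge y\}\le4\rho n^2/\psi_n(xy)\qquad\text{for all }x,y>0 .
\]
\emph{(b)} For $\delta,\delta'\in(0,1)$ there is $M$ such that the following holds with probability at least $1-\delta'-o(1)$. Every scaling with $\err(Q)\le\delta n$ can be written with all but $8\delta n$ of the $u_i$, and all but $8\delta n$ of the $v_j$, in $[1/M,M]$.
\end{lemma}

\begin{proof}
(a) For sets $I,J$ write $K(I,J)=\sum_{I\times J}K_{ij}$. Let $\theta_{IJ}$ solve $|I||J|\psi_n(\theta)=4\rho n^2$; pairs with no solution cannot violate the claim. By Markov's inequality and \eqref{eq:cdp},
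\[
\Prob\big(K(I,J)\le2n/\theta_{IJ}\big)\le e^{2n/\rho}\,\E e^{-\theta_{IJ}K(I,J)/\rho}\le e^{2n-4n}.
\]
There are $4^n$ pairs, so w.h.p.\ none of these events occurs. The sets $I=\{u_i\ge x\}$ and $J=\{v_j\ge y\}$ have $K(I,J)\le2n/(xy)$. Hence $xy<\theta_{IJ}$, which gives the claim.

(b) Multiply $u$ and divide $v$ by a constant so that their $\lceil\delta n\rceil$-th largest coordinates have a common value $x$. By (a), $\psi_n(x^2)\le4\rho/\delta^2$, so $x\le M_1$ for a constant $M_1$. The columns with $v_j>M_1$ number less than $\delta n$ and carry mass at most $2\delta n$. If $m_i$ is the mass of row $i$ on the other columns, then $\sum_i(1-m_i)_+\le3\delta n$. So all but $6\delta n$ rows satisfy $1/2\le m_i\le u_iM_1Z_i$.

By tightness and Markov's inequality, there is $M_2$ such that, with probability at least $1-\delta'/2$, all but $\delta n$ rows have $Z_i\le M_2$. Then all but $8\delta n$ rows have $(2M_1M_2)^{-1}\le u_i\le M_1$. The same argument applies to columns.
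\end{proof}

\begin{lemma}\label{lem:stab}
There is a function $\omega$ with $\omega(0+)=0$ such that, for any random scalings $Q$,
\[
\limsup_n\tfrac1n\E\err(Q)\le\eta\quad\Longrightarrow\quad\limsup_n\tfrac1n\E|P-Q|_1\le\omega(\eta).
\]
\end{lemma}

\begin{proof}
Fix $\delta$ and take $\delta'=\delta$. With probability at least $1-\delta-\eta/\delta-o(1)$, Lemma~\ref{lem:tight}(b) applies to both $P$ and $Q$. Then $P_{ij}/Q_{ij}=e^{x_i-y_j}$, where $|x_i|,|y_j|\le L:=2\log M$ outside $16\delta n$ bad rows and $16\delta n$ bad columns. Let $\chi$ be the truncation to $[-L,L]$. Summing first over rows or over columns gives
\[
\sum_{ij}(P_{ij}-Q_{ij})\big(\chi(x_i)-\chi(y_j)\big)\le L\err(Q).
\]
Every term is nonnegative. If neither $i$ nor $j$ is bad, the term equals $(P_{ij}-Q_{ij})\log(P_{ij}/Q_{ij})$, which is at least $(P_{ij}-Q_{ij})^2/(P_{ij}+Q_{ij})$. The bad rows and columns carry mass $O(\delta n)$. By Cauchy--Schwarz,
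\[
|P-Q|_1\le O(\delta n)+\sqrt{3nL\err(Q)} .
\]
On the complementary event we use $|P-Q|_1\le2n+\err(Q)$. The upper limit in the statement is thus $O(\delta+\eta/\delta+\sqrt{L\eta})$. Let $\eta\to0$ and then $\delta\to0$.
\end{proof}

\section{Sinkhorn scaling on the Poisson tree}

Let $\nu:(0,\infty)\to[0,\infty)$ be nonincreasing, integrable at $0$ and vanishing at infinity. Let $\eps\ge0$, and assume that $\eps>0$ or $\nu(0+)=\infty$. Let $(\zeta_s)$ be the subordinator with drift $\eps$ whose jumps larger than $q$ occur at rate $\nu(q)$, for almost every $q$. Its potential measure and renewal function are
\[
V=\int_0^\infty\Prob(\zeta_s\in\cdot)\,ds,\qquad\mathcal R(x)=V[0,x].
\]
The process is strictly increasing, so $\mathcal R$ is continuous and $\mathcal R(0)=0$. Also, $\mathcal R$ is subadditive, and $V$ has Laplace transform $1/(z(\eps+\mathcal L\nu(z)))$ \citep[Chapter III]{bertoin}. The support of $V$ is a closed semigroup with arbitrarily small positive elements, so it is $[0,\infty)$.

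\begin{lemma}\label{lem:renewal}
\emph{(a)} We have $\eps\mathcal R(x)+(\nu*\mathcal R)(x)=x$. If $\eps=0$, any bounded solution of this equation on $[0,1]$ equals $\mathcal R$ almost everywhere there.

\emph{(b)} Take two tails with the same drift, and suppose $\nu_1\le\nu_2$ on $(0,x)$. Then $\mathcal R_1(x)\ge\mathcal R_2(x)$, with equality only if $\nu_1=\nu_2$ almost everywhere on $(0,x)$.
\end{lemma}

\begin{proof}
The identity in (a) follows from Laplace transforms. If $\eps=0$, then $V*\nu=1$ almost everywhere. Convolving the equation with $V$ therefore determines the primitive of any solution.

Laplace transforms also give $\mathcal R_1-\mathcal R_2=(\nu_2-\nu_1)*V_1*V_2$ almost everywhere, which proves the inequality in (b). If the monotone functions $\nu_1,\nu_2$ differ on a set of positive measure in $(0,x)$, then $\nu_2-\nu_1$ is bounded below by a positive constant on a subinterval. Since $V_1*V_2$ has full support, the convolution is bounded away from zero just to the left of $x$. Continuity gives strict inequality at $x$.
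\end{proof}

Fix $T<1$ and $\eps>0$. On a graph with summable weights $\xi_{vw}$ at each vertex, consider the relaxed scaling equations
\begin{equation}\label{eq:relax}
\eps u_v^T+u_v\sum_w\xi_{vw}u_w=1,\qquad u_v\ge0 .
\end{equation}
They have the form $u_v=F(\sum_w\xi_{vw}u_w)$, where $F$ is positive, continuous, decreasing and at most $\eps^{-1/T}$. Define $u^0=0$ and $u_v^{k+1}=F(\sum_w\xi_{vw}u_w^k)$. The even iterates increase to a limit $u^-$, the odd iterates decrease to a limit $u^+\ge u^-$, and every solution lies between these limits.

\begin{lemma}\label{lem:tree}
On the Poisson tree, $u^-=u^+=:u$ at the root $o$ and at its children, almost surely. There is a continuous nondecreasing $R_\eps:[0,1]\to[0,3]$ with
\begin{equation}\label{eq:Reps}
\eps R_\eps(x)+\int_0^xq^{-T}R_\eps(1-q)R_\eps(x-q)\,dq=x,
\end{equation}
such that the masses $p_w=u_o\xi_{ow}u_w$ satisfy
\[
\E\#\{w:p_w>p\}=N_\eps(p):=p^{-T}R_\eps(1-p)^2,\qquad\E\sum_wp_w\ge1-3\eps .
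\]
\end{lemma}

\begin{proof}
\emph{Step 1: the iterates converge.} By dominated convergence,
\[
\eps(u_o^\pm)^T+\sum_wu_o^\pm\xi_{ow}u_w^\mp=1 .
\]
By the Mecke formula for Poisson processes, the mean of the sum is an integral over $\xi$ of an expectation on two independent trees joined by an edge of weight $\xi$. Exchanging the two trees shows that this mean is the same for both signs. Hence $u_o^+=u_o^-$ almost surely. The two equations then give $u_w^+=u_w^-$ for every child $w$.

\emph{Step 2: the cavity recursion.} Let $\mathcal F$ be the class of nonincreasing functions $f:[0,1]\to[0,\infty)$ such that $f(1)=0$ and $f^T$ is $\eps^{-1}$-Lipschitz. For $f\in\mathcal F$ and $z\ge0$, let $\pi_f(z)$ be the unique $q\in[0,1)$ with $q=zf(q)$. It is continuous and nondecreasing in $(z,f)$, it is at most $z\eps^{-1/T}$, and
\begin{equation}\label{eq:pi}
\pi_f(z)>q\iff zf(q)>q .
\end{equation}
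Given $f_w\in\mathcal F$ at the children $w$ of $v$, define $f_v(p)$ as the unique $y\ge0$ with
\begin{equation}\label{eq:cavity}
\Gamma_v(y):=\eps y^T+\sum_w\pi_{f_w}(\xi_{vw}y)=1-p .
\end{equation}
Then $f_v\in\mathcal F$, and the recursion reverses order. Iterate it from $f\equiv0$ at all vertices. The even and odd iterates converge monotonically and uniformly to limits $f_v^-\le f_v^+$. These depend only on the subtree below $v$, and \eqref{eq:cavity} maps $(f_w^\mp)_w$ to $f_v^\pm$.

\emph{Step 3: the recursion closes.} Put $R^\pm(x)=\E f_o^\pm(1-x)^T$, extended by zero to $x<0$. Fix $s>0$. By \eqref{eq:pi} and the marking theorem, the positive numbers among $\pi_{f_w^\mp}(\xi_{ow}s^{1/T})$ form a Poisson process. Its mean number of points above $q$ is
\[
\E\big(s^{1/T}f_o^\mp(q)/q\big)^T=s\,q^{-T}R^\mp(1-q).
\]
So $\Gamma_o(s^{1/T})$ has the law of $\zeta_s$, for the subordinator with drift $\eps$ and tail $q^{-T}R^\mp(1-q)$. Thus $\Prob(f_o^\pm(1-x)^T>s)=\Prob(\zeta_s<x)$. Integrating over $s$ shows that $R^\pm$ is the renewal function of this subordinator on $[0,1]$.

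At $x=1$, Lemma~\ref{lem:renewal}(a) reads
\[
\eps R^\pm(1)+\int_0^1q^{-T}R^+(1-q)R^-(1-q)\,dq=1 .
\]
Hence $R^+(1)=R^-(1)$. Lemma~\ref{lem:renewal}(b) now gives $R^+=R^-=:R_\eps$, so $f^+=f^-=:f$ almost surely and \eqref{eq:Reps} holds. The last display also gives $\int_0^1R_\eps^2\le1$. By monotonicity and subadditivity, $R_\eps(1)\le2R_\eps(1/2)\le2\sqrt2<3$.

\emph{Step 4: the edge masses.} Set $u_o=f_o(0)$. For a child $w$ of $v$, set recursively $p_w=\pi_{f_w}(\xi_{vw}u_v)$ and $u_w=f_w(p_w)$. Then $p_w=u_v\xi_{vw}u_w$, and \eqref{eq:cavity} shows that $u$ solves \eqref{eq:relax}. It therefore agrees with the limit in Step 1 at $o$ and its children.

Attach to the root one more independent child $w$, by an edge of weight $\xi$. Let $f_o$ and $\Gamma_o$ refer to the tree without it. The new root factor $y$ solves $\Gamma_o(y)+\pi_{f_w}(\xi y)=1$, and $p_w=1-\Gamma_o(y)$. Hence
\[
p_w>p\iff y<f_o(p)\iff\pi_{f_w}(\xi f_o(p))>p\iff\xi f_o(p)f_w(p)>p .
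\]
The Mecke formula gives $\E\#\{w:p_w>p\}=\E(f_o(p)f_w(p)/p)^T=N_\eps(p)$. Finally, $\int_0^1N_\eps=1-\eps R_\eps(1)$ by \eqref{eq:Reps}.
\end{proof}

\begin{lemma}\label{lem:R}
Equation \eqref{eq:R} has a unique continuous nondecreasing solution $R\ge0$. It satisfies $R\le3$, and $R(x)/x^T$ is positive and nondecreasing. Moreover, $N_\eps\to N$ in $L^1(0,1)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
By Helly's theorem, any sequence $\eps\to0$ has a subsequence along which $R_\eps$ converges pointwise. By dominated convergence the limit solves \eqref{eq:R}. In particular it is not almost everywhere zero, so the tail $\nu(q)=q^{-T}R(1-q)1_{q<1}$ has $\nu(0+)=\infty$. By Lemma~\ref{lem:renewal}(a), the limit agrees almost everywhere with a continuous renewal function. This proves existence and the bound. The convergence of $N_\eps$ will follow from uniqueness.

Let $R$ be any solution as in the statement. By a change of variables, $y\mapsto R(xy)/x^T$ is the renewal function on $[0,1]$ for the tail $q^{-T}R(1-xq)1_{xq<1}$. This tail decreases with $x$, so $R(x)/x^T$ is nondecreasing by Lemma~\ref{lem:renewal}(b). The tail $q^{-T}$ has renewal function $c_Ty^T$. Comparison with its multiples gives
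\begin{equation}\label{eq:zero}
R(x)/x^T\longrightarrow c_T/R(1)>0\qquad(x\to0).
\end{equation}

Let $R_1,R_2$ be two solutions, with tails $\nu_1,\nu_2$. By \eqref{eq:zero}, the ratio $R_1/R_2$ extends to a positive continuous function on $[0,1]$, and its values at $0$ and $1$ are reciprocal. So the maximum $c$ of $\max(R_1/R_2,R_2/R_1)$ is attained at some $x>0$, say with $R_2(x)=cR_1(x)$.

We have $\nu_1\le c\nu_2$, and $c\nu_2$ has renewal function $R_2/c$. The equality case of Lemma~\ref{lem:renewal}(b) gives $\nu_1=c\nu_2$ on $(0,x)$, and so $R_1(1)=cR_2(1)$. Repeating the argument at $x=1$ with the indices exchanged gives $R_2=cR_1$ on $(0,1)$. Hence $c^2=1$, and $R_1=R_2$.
\end{proof}

\section{Proofs of the main theoretical results}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) By \eqref{eq:cdp} and Lemma~\ref{lem:tail}, $\E e^{-\theta Z_i}\le e^{-\psi_n(\rho\theta)/\rho}\to e^{-\theta}$ for every $\theta>0$. Therefore $Z_i\ge1-o(1)$. Let $K'=\min(K,1)$ entrywise. The sum of row $i$ of $K'$ has mean one and equals $Z_i$ w.h.p., so it tends to one in $L^1$. The same holds for columns. It follows that $\E|S-K'|_1=o(n)$ and $\E\err(S)=o(n)$. Since $S$ is a scaling, Lemma~\ref{lem:stab} gives $\E|P-S|_1=o(n)$. Finally, $\frac1n\E\|K'\|_F^2=\int_0^12x\lambda_n(x)\,dx\to0$, and all entries lie in $[0,1]$. Hence $\|P\|_F^2=o(n)$.

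(ii) Lemma~\ref{lem:R} provides $R$. Fix $\eps>0$. Let $\tilde u$ be the iterate $u^{2k}$ of \eqref{eq:relax} on the bipartite graph $K^\tau$, with $k\ge1$. For a row $i$ and a column $j$, put
\[
U_{ij}=\tilde u_iK^\tau_{ij}\tilde u_j,\qquad Q_{ij}=\tilde u_iK_{ij}\tilde u_j .
\]
Since $u^{2k}\le u^{2k+1}$, all row and column sums of $U$ are at most one. Thus $U$ is local, while $Q$ is a scaling.

Let $\tilde p_w$ be the tree values of $U$. By Lemma~\ref{lem:tree} and dominated convergence, we can choose $k$ large and then $\tau$ small so that $\E\sum_w|\tilde p_w-p_w|\le\eps$. By Lemma~\ref{lem:tail}, we can also ensure that, for large $n$,
\[
\tfrac1n\E|Q-U|_1\le\eps^{-2/T}\int_0^\tau\lambda_n\le\eps .
\]
Lemmas~\ref{lem:avg}(a) and~\ref{lem:tree} give $\E\err(U)=2(n-\E|U|_1)\le(8\eps+o(1))n$. So $\E\err(Q)\le(10\eps+o(1))n$, and Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:approx}
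\limsup_n\tfrac1n\E|P-U|_1\le\omega(10\eps)+\eps .
\end{equation}
For Lipschitz $\phi$ with $\phi(0)=0$ we have $\E\sum_w\phi(p_w)=\int\phi'N_\eps$. Letting $\eps\to0$ and using Lemmas~\ref{lem:avg}(a) and~\ref{lem:R} proves \eqref{eq:stat} for such $\phi$. The counting statement follows because $N$ is continuous.

For the entropy it remains to control the small entries. Apply Lemma~\ref{lem:tight}(b) to $P$ with $\delta=1/16$. Outside an event of arbitrarily small probability, half of the $u_i$ and half of the $v_j$ are at least $1/M$. Lemmas~\ref{lem:tight}(a) and~\ref{lem:tail} then show that $O(nx^{-T/3}+1)$ of the $u_i$ and $v_j$ exceed $x$, uniformly in $x\ge1$.

Put $s=(1+T)/2$. The total mass of the entries $P_{ij}\le p$ is at most
\[
O(nx^{-T/3}+1)+\sum_{ij}\min(x^2K_{ij},p)\le O(nx^{-T/3}+1)+x^2p^{1-s}\sum_{ij}\min(K_{ij},1)^s .
\]
The last sum has mean $O(n)$, so it is $O(n)$ outside another event of small probability. Taking $x=p^{-(1-s)/4}$ bounds the mass by $O(np^c+1)$, for some $c>0$ and all $p\le1$. Now sum over dyadic values of $p$ between $n^{-2}$ and $p_0$. Entries below $n^{-2}$ contribute $O(\log n)$ to the entropy, so all entries below $p_0$ contribute $O(np_0^c\log(1/p_0)+\log^2n)$. Apply \eqref{eq:stat} to the Lipschitz function $-p\log\max(p,p_0)$ and let $p_0\to0$.
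\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
With $x=1-p$ we have $N(p)/N_\soft(p)=c_T^{-1}x^T(R(x)/x^T)^2$. By Lemma~\ref{lem:R}, this ratio is strictly decreasing in $p$. Both $N$ and $N_\soft$ integrate to one, so $N-N_\soft$ changes sign once, from positive to negative. Hence $\int\phi'N<\int\phi'N_\soft$ when $\phi'$ is strictly increasing and the integrals are finite. Taking $\phi=p^2$ and $\phi=p\log p$ proves the two comparisons, and $Y>0$ because $N>0$.

Now let $T\to0$, with $T\le1/4$. Regard $R$ and $\nu(q)=q^{-T}R(1-q)$ as functions on $\R/\mathbb Z$. By \eqref{eq:R}, their circular convolution at $x\in(0,1)$ is
\[
x+\int_x^1\nu(q)R(1+x-q)\,dq=x+\int_0^{1-x}(x+s)^{-T}R(1-x-s)R(1-s)\,ds .
\]
By \eqref{eq:R} at $1-x$, this equals $1-T\Lambda_T(x)$, where
\[
\Lambda_T(x)=\int_0^{1-x}\frac{s^{-T}-(x+s)^{-T}}T\,R(1-s)R(1-x-s)\,ds .
\]
The fraction lies between $0$ and $s^{-1/4}\log(1/s)$, so $\Lambda_T$ is uniformly bounded. Similarly, $\nu(q)=R(1-q)+T\theta(q)$ with $\theta$ bounded in $L^2$. Taking Fourier coefficients gives
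\begin{equation}\label{eq:fourier}
|\widehat R(k)|^2=1_{k=0}-T\big(\widehat\Lambda_T(k)+\widehat\theta(k)\widehat R(k)\big).
\end{equation}
In particular, $\int R=1+O(T)$. Since $\int R^2\le1$ by \eqref{eq:R} at $x=1$, the functions $r_T=(R-1)/\sqrt T$ are bounded in $L^2$. Consequently,
\[
\Lambda_T(x)\to\Lambda(x)=\int_0^{1-x}\log\frac{x+s}s\,ds=-x\log x-(1-x)\log(1-x).
\]
We have $\Lambda''=-1/x-1/(1-x)$. Two integrations by parts give $-\widehat\Lambda(k)=m_k^2$ for $k\ge1$, where
\[
m_k=\frac{\Cin(2\pi k)^{1/2}}{\sqrt2\,\pi k}.
\]

Let $r$ be a weak $L^2$ limit point of $r_T$. By \eqref{eq:fourier}, $|\widehat r(k)|=m_k$. Substituting $R=1+\sqrt T\,r_T$ in \eqref{eq:R} gives
\[
\int_0^x\big(r_T(1-q)+r_T(q)\big)\,dq=O(\sqrt T).
\]
Thus $r(1-x)=-r(x)$, and $r$ is a sine series. It is also nondecreasing, so $\int_0^1r(x)\sin(2\pi kx)\,dx\le0$, as one sees by pairing the two halves of each period. These facts determine the limit:
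\[
r_T\rightharpoonup r(x)=-2\sum_{k\ge1}m_k\sin2\pi kx .
\]

Since $R\le3$ and $\|R-1\|_{L^2}^2=O(T)$, we have $N(p)=1+2\sqrt T\,r_T(1-p)+O(T^{2/3})$ in $L^{3/2}$. For $\phi'\in L^3$ and $\phi(0)=0$, it follows that
\[
\int_0^1\phi'N=\phi(1)+4\sqrt T\sum_{k\ge1}m_k\int_0^1\phi'(p)\sin(2\pi kp)\,dp+o(\sqrt T).
\]
The inner integral is $-1/(\pi k)$ for $\phi=p^2$, and $\Cin(2\pi k)/(2\pi k)$ for $\phi=-p\log p$. This gives $c_1$ and $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\emph{Step 1: the Gram matrices.} Let $C=X_{\ell-1}X_{\ell-1}^\top$ and $C'=X_\ell X_\ell^\top$. Write $X_{\ell-1}=C^{1/2}O$, where $O$ has orthonormal rows. Given the earlier layers and the current logits, the matrices $OW_h^\ell$ are independent with $\mathcal N(0,1/d)$ entries. Since $d/n\to\infty$, the standard singular value bounds for Gaussian matrices show that the stacked matrix $(O;OW_1^\ell;\dots;OW_H^\ell)$ has Gram matrix $I+o(1)$ in operator norm. Before normalization, the new Gram matrix therefore lies between $(1-o(1))\bar C$ and $(1+o(1))\bar C$, where
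\[
\bar C=(1-\gamma)C+\frac\gamma H\sum_hP_h^\ell C(P_h^\ell)^\top .
\]
The diagonal of $\bar C$ lies in $[1-\gamma,1]$. So each ordered eigenvalue of $C'$ is at least $1-o(1)$ times that of $\bar C$, and
\[
\lambda_{\min}(C')\ge(1-\gamma-o(1))\lambda_{\min}(C),\qquad\|C'\|_2\le\frac{1+o(1)}{1-\gamma}\|C\|_2\max_h\|P_h^\ell\|_2^2 .
\]
For Sinkhorn, $\|P_h^\ell\|_2=1$, so the tokens are w.h.p.\ well conditioned at each fixed depth.

For softmax, suppose inductively that $\rho$ is at most a power of $\log n$. Put $y=(2\rho\log n)^{-3/T}$. By \eqref{eq:cdp} and Lemma~\ref{lem:tail},
\[
\Prob\big(\max_jK_{ij}\le y\big)\le e^{-\lambda_n(y)/\rho}\le n^{-2},\qquad\E\exp\Big(\rho^{-1}\sum_i\min(K_{ij},1)\Big)=O(1).
\]
So w.h.p.\ $S_{ij}\le\min(K_{ij},1)/y$ for all $i,j$, and all column sums of $S$ are at most $(2\rho\log n)/y$. This also bounds $\|S\|_2^2$, which completes the induction. Hence Lemmas~\ref{lem:local} and~\ref{lem:avg} apply at each layer of either network, conditionally on the earlier layers.

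\emph{Step 2: Frobenius norms.} In Lemma~\ref{lem:avg}(b), replace $U$ by a row-stochastic matrix at $|\cdot|_1$-distance $\eta n$. This changes the normalized trace and the average entry by at most $\eta$. By \eqref{eq:approx}, the lemma therefore extends to $U=U'=P$, with factor $Y$.

It also extends to $S$, with tree values $p_w=\xi_{ow}/\sum_{w'}\xi_{ow'}$. Indeed, by Lemmas~\ref{lem:tail} and~\ref{lem:local}, the row normalization of $K^\tau$ (with empty rows left at zero) approximates $S$ as $\tau\to0$. These tree values have law $\mathrm{PD}(T,0)$, so $\E\sum_wp_w^2=1-T$. Starting from $B=I$ and conditioning at each layer of the path, we obtain the limits $Y^t$ and $(1-T)^t$ for $\frac1n\tr(M_tM_t^\top)$.

\emph{Step 3: Sinkhorn ranks.} All singular values of $M_t$ are at most one, so
\[
\tfrac14\rk(M_t)\le\|M_t\|_F^2\le\rk(M_t)+\tfrac14(n-\rk(M_t)).
\]
This gives the two bounds on $\rk(M_t)$. For the tokens, write
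\[
I-\bar C=(1-\gamma)(I-C)+\frac\gamma H\sum_h\Big(P_h^\ell(I-C)(P_h^\ell)^\top+I-P_h^\ell(P_h^\ell)^\top\Big).
\]
The trace of the positive part is subadditive, and it does not increase under conjugation by a contraction. With Step 1, this gives
\[
\tr(I-C')_+\le\tr(I-C)_++(\gamma(1-Y)+o(1))n .
\]
Iterate from $C=I$. Each singular value of $X_\ell$ below $1/2$ contributes more than $3/4$ to the left side, and (i) follows.

\emph{Step 4: softmax ranks.} At the $k$-th step of the path, let $\Pi_k$ have a one at the largest entry of each nonempty row of $K^\tau$, and zeros elsewhere. This is a local matrix. Since $\max_wp_w>\sum_wp_w^2$ almost surely, we can choose $\tau$ so that
\[
\E\big[\max_wp_w;\ \max_w\xi_{ow}>\tau\big]\ge1-T .
\]
Let $M'$ be obtained from $M_t$ by replacing its $s$ earliest factors by $\Pi_s\cdots\Pi_1$. Apply Lemma~\ref{lem:avg}(b), as in Step 2, to $M_tM_t^\top$, $M'M'^\top$ and $M_tM'^\top$. We get
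\[
\tfrac1n\|M_t-M'\|_F^2\le(1-T)^{t-s}\big(1-(1-T)^s\big)+o(1)\le Ts(1-T)^{t-s}+o(1).
\]

Column $j$ of $\Pi_k\cdots\Pi_1$ is the indicator of a set $J_k$. Here $J_0=\{j\}$, and $J_k$ consists of the rows that select a column in $J_{k-1}$. Apply Lemma~\ref{lem:local} with roots $J_{k-1}$ and depth two. A row joined to a root by weight $\xi$ selects that root with limiting probability $e^{-\xi^{-T}}$. Thus $(|J_k|)_{k\le s}$ converges in law to a Galton--Watson process, as in the classical Wright--Fisher model. Its offspring law is Poisson with mean $\int_\tau^\infty e^{-\xi^{-T}}T\xi^{-1-T}d\xi\le1$.

The survival probabilities satisfy $q_0=1$ and $q_{k+1}\le1-e^{-q_k}\le q_k/(1+q_k/2)$. Hence $q_s\le2/(s+2)$. Counting nonzero columns gives $\E\operatorname{rank}(M')\le(2/(s+2)+o(1))n$. By the Eckart--Young theorem,
\[
\rk(M_t)\le\operatorname{rank}(M')+4\|M_t-M'\|_F^2 ,
\]
which proves the first inequality in (ii). For the second, take $s=\lfloor\sqrt t\rfloor$ and use $T(1-T)^{t-s}\le1/(t-s+1)\le4/(3t)$.
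\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The shift adds only row and column constants to the logits. So $P$ is unchanged, and its rank bound follows from Theorem~\ref{thm:law} as in Step 3 above.

Row $i$ of $S$ is now proportional to $K_{ij}e^{\beta z_j}$, where $z_j=m^\top Gx_j$ and $x_j^\top$ is row $j$ of $X$. The vector $(g_{ij}+z_j)_j$ has covariance $(1+\|m\|_2^2)C$. By \eqref{eq:cdp}, its maximum is w.h.p.\ at least $(1+c)b$, for some $c>0$. For fixed $M$, the columns with $z_j\le M$ therefore receive mass at most $Z_ie^{\beta M-c\beta b}=o(1)$ from row $i$. Deleting these columns changes $S$ by $o(n)$ in squared Frobenius norm. The expected number of remaining columns is $n\Prob(z_1>M)$. Apply the Eckart--Young theorem and let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Put $g_{ij}=\langle q_i,k_j\rangle$. The proof of \eqref{eq:stat} for Lipschitz $\phi$ used the covariance of $g$ in only two places: Lemma~\ref{lem:local}, and the bound $x\le M_1$ in the proof of Lemma~\ref{lem:tight}(b).

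All correlations between distinct entries are now at most some $\eta=o(1/\log n)$. The proof of Lemma~\ref{lem:local} applies with this $\eta$ and no links. Since $e^{-b^2}=O(n^{-2}\log n)$, the error in \eqref{eq:berman} for $O(n)$ entries is $O(\eta\log n)=o(1)$.

The same estimate shows that, uniformly over $|J|\ge\delta n$, a given row has no entry above $y$ in $J$ with probability at most $\vartheta=e^{-\delta y^{-T}}+o(1)$. The rows are independent. So the probability that some such $J$ is missed by at least $\delta n/2$ rows is at most $4^n\vartheta^{\delta n/2}$, which tends to zero if $y$ is small. Hence w.h.p.\ $K(I,J)\ge\delta ny/2$ whenever $|I|,|J|\ge\delta n$. The sets $I=\{u_i\ge x\}$ and $J=\{v_j\ge x\}$ have $K(I,J)\le2n/x^2$, so $x^2\le4/(\delta y)$, as required.
\end{proof}

\end{document}
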